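\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lea}{\lessapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sgn}{sgn}

\title{The order of convergence of time-discrete generalized incompressible flows in dimensions one and two}
\author{Claude}
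\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benamou, Carlier and Nenna discretize Brenier's least action problem by imposing incompressibility only at the times $j/N$. We study the resulting error on the minimal action, without entropic regularization, on the cube and on the flat torus. In every dimension, an explicit endpoint map has relative error at least $1/(10N)$ for all $N$. In dimensions one and two, we prove that the error is at most $N^{-1+o(1)}$, uniformly over all endpoint couplings. The worst-case convergence exponent in these dimensions is therefore exactly one.
\end{abstract}

\textbf{MS Classification:} 76M30, 65K10, 49Q22.

\section{Introduction}

According to Arnold \cite{Ar}, the Euler equations
\[
\partial_t u+(u\cdot\nabla)u+\nabla p=0,\qquad \dive u=0
\]
describe geodesics in the group of volume-preserving diffeomorphisms of the fluid domain $\D$. Shortest paths in this group need not exist, and Brenier \cite{Br89} relaxed the problem by letting the trajectory of each particle be random.

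Throughout, $\D$ is $[0,1]^d$ or $\T^d:=\R^d/\Z^d$, $\Leb$ is the Lebesgue measure on $\D$, and a \emph{coupling} is a probability measure $\pi$ on $\D\times\D$ with both marginals equal to $\Leb$. A \emph{flow} is a probability measure $Q$ on $C([0,1],\D)$. Its \emph{endpoint law} is the law of $(\omega(0),\omega(1))$, and it is \emph{incompressible at time $t$} if $\omega(t)$ has law $\Leb$. Its action is
\[
\E(Q):=\EE_Q\int_0^1\frac12|\dot\omega(t)|^2\dd t ,
\]
the integral being $+\infty$ if $\omega\notin H^1$. Brenier's problem is
\begin{equation}\label{bre}
V(\pi):=\min\{\E(Q):\ Q\text{ has endpoint law $\pi$, incompressible at all times}\}.
\end{equation}
The minimum is attained and is bounded by a constant depending only on $d$ \cite{Br89,AF09}.

Benamou, Carlier and Nenna \cite{BCN} keep the constraint only at the times $j/N$. This gives a multi-marginal transport problem with value $V_N(\pi)\le V(\pi)$, which they regularize by an entropy and solve by Sinkhorn's algorithm on the interval, the circle and the square. The time discretization is justified by $\Gamma$-convergence (\cite[Proposition 2.2]{BCN}, proved in \cite{Ne}), which gives no rate.

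Some quantitative results are available for neighbouring problems. M\'erigot and Mirebeau \cite{MM} bound the energy of their Lagrangian scheme from above under regularity assumptions, and show that the defect of incompressibility between grid times is $O(1/N)$ in Wasserstein distance. This does not estimate the action needed to remove the defect. Tangpi, Wong and Zhang \cite{TWZ} obtain rates up to $N^{-2}$ for an entropic problem with smooth prescribed marginals, but without the endpoint coupling. For \eqref{bre}, a pressure with bounded Hessian would also give $N^{-2}$, by Taylor's formula. For arbitrary data, however, the classical estimate is only $p\in L^2_{\rm loc}((0,1);BV)$ \cite{Br99,AF08}, and it degenerates at the initial and final times. We know of no published rate for $V-V_N$ that covers all couplings.

We answer the question in the two dimensions in which the scheme of \cite{BCN} was run. First, in any dimension, we show that the self-similar mixing layer of Duchon and Robert \cite{DR}, which Brenier \cite{Br13} proved to be minimizing, makes the error at least of order $1/N$. Secondly, and this is the main part of the paper, we show for $d\le2$ that no coupling is worse by more than a factor $N^{o(1)}$.

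The upper bound combines Brenier's variational characterization of the pressure \cite{Br93} with the familiar idea of regularizing a flow by random displacements \cite{Sh,La,BM}. In the mixing layer all the kinetic energy concentrates on a hyperplane as $t\to0$, so we let the size of the displacement depend on the position. We then iterate between a bound on the smoothed pressure and a bound on the velocities of almost minimizing paths.

Section \ref{sec-main} states the result and section \ref{sec-lower} proves the lower bound. Smoothed pressures are constructed in section \ref{sec-pressure}, the iteration is carried out in section \ref{sec-velocity}, and section \ref{sec-conv} completes the proof.

\section{Time discretization}\label{sec-main}

For $N\ge1$, let $V_N(\pi)$ be the minimum of $\E(Q)$ over the flows with endpoint law $\pi$ that are incompressible at the times $j/N$, $0\le j\le N$. The paths of a minimizer are geodesics on each time step. Thus $V_N(\pi)$ is also the minimum of
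\[
\frac N2\int_{\D^{N+1}}\sum_{j=0}^{N-1}\dist^2(x_j,x_{j+1})\dd\gamma
\]
over the plans $\gamma$ under which each $x_j$ has law $\Leb$ and $(x_0,x_N)$ has law $\pi$ \cite[Lemma 2.1]{BCN}.

\begin{thm}\label{main}
Let $\D=[0,1]^d$ or $\D=\T^d$.
\begin{enumerate}
\item[(i)] For every $d\ge1$ there is a measure-preserving map $X$ of $\D$ such that $\pi=(\id,X)_\#\Leb$ satisfies
\[
V(\pi)-V_N(\pi)\ge\frac{V(\pi)}{10N}>0\qquad\text{for all }N\ge1 .
\]
\item[(ii)] If $d\le2$, there is an absolute constant $C$ such that, for every coupling $\pi$ and every $N\ge3$,
\[
V(\pi)-V_N(\pi)\le\frac1N\exp\Big(C\sqrt{\log N\,\log\log N}\Big).
\]
\end{enumerate}
\end{thm}

It suffices to prove (i) on the interval and (ii) on $\T^2$, for the following two reasons.

Taking the product of $\pi$ with the identity coupling in extra variables changes neither $V$ nor $V_N$: one can keep the extra variables at rest, and projecting them out does not increase the action.

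Next, for a coupling $\pi$ on the cube, let $\tilde\pi$ be the law on $\T^d\times\T^d$ of $(\epsilon x/2,\epsilon y/2)$, where $(x,y)$ has law $\pi$ and $\epsilon$ is an independent, uniformly distributed diagonal matrix of signs. The operations $\omega\mapsto\epsilon\omega/2$ and $\omega\mapsto(2\dist(\omega_i,\Z))_{i\le d}$ show that $V(\tilde\pi)=V(\pi)/4$ and $V_N(\tilde\pi)=V_N(\pi)/4$. If $\pi$ is induced by a map, so is $\tilde\pi$.

The theorem also gives a sharp regularity result for \eqref{bre}, valid up to the initial and final times.

\begin{cor}
Let $d\le2$ and $0<s<1/2$. Every minimizer $Q$ of \eqref{bre} satisfies $\EE_Q\|\dot\omega\|_{H^s(0,1)}^2\le C_s$. For $s=1/2$ the left-hand side can be infinite.
\end{cor}

\begin{proof}
Let $\Pi_n$ denote averaging on the dyadic intervals of length $2^{-n}$. The piecewise affine interpolation of $Q$ is admissible for $V_{2^n}$, so
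\[
\EE_Q\|\dot\omega-\Pi_n\dot\omega\|_{L^2}^2\le2(V-V_{2^n}).
\]
The first claim follows from (ii) and the Haar characterization of $H^s$ for $s<1/2$, which gives $\|v\|_{H^s}^2\le C_s(\|v\|_{L^2}^2+\sum_n4^{ns}\|v-\Pi_nv\|_{L^2}^2)$. For the flow of section \ref{sec-lower}, the first interval alone contributes $2^{-n}/540$ to the left-hand side of the display. Since $\sum_n2^n\|v-\Pi_nv\|_{L^2}^2\le C\|v\|_{H^{1/2}}^2$, the second claim follows.
\end{proof}

\begin{rem}
The finite entropy condition on $\pi$ used in \cite{BCN} does not improve the worst case. Indeed $V$ is weakly lower semicontinuous, by compactness, and $V_N$ is weakly continuous, by gluing new endpoints to a plan. Hence the supremum of $V-V_N$ is the same over every weakly dense class of couplings.
\end{rem}

\section{The lower bound}\label{sec-lower}

We work on $[-1/2,1/2]$. Set $a(t):=t^{2/3}/2$ and
\[
X_t(x):=\begin{cases}\sgn(x)\big(2\sqrt{a(t)|x|}-a(t)\big)&\text{if }|x|<a(t),\\ x&\text{otherwise,}\end{cases}
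\qquad p(t,x):=-\frac{(a(t)^2-x^2)_+}{9t^2}.
\]
Up to scaling, this is the flow of \cite{DR} and \cite[Theorem 4.1]{Br13}. We recall Brenier's proof that it solves \eqref{bre} for $\pi=(\id,X_1)_\#\Leb$.

The two moving branches of $X_t$ have image densities $(a\pm y)/2a$ on $(-a,a)$, so the flow is incompressible. For $x\ne0$ the path $\omega(t)=X_t(x)$ is $C^{1,1}$ and solves $\ddot\omega=-\partial_xp(t,\omega)$. Moreover $p-x^2/9t^2$ is concave in $x$. Adding $\zeta\in H^1_0(0,1)$ to $\omega$ therefore increases $\int_0^1(\frac12\dot\omega^2-p(t,\omega))\dd t$ by at least $\int_0^1(\frac12\dot\zeta^2-\zeta^2/9t^2)\dd t$, which is nonnegative by Hardy's inequality. The expectation of the pressure term is finite and is the same for all incompressible flows, and minimality follows.

\begin{proof}[Proof of Theorem \ref{main} (i)]
We compute
\[
\int|\partial_tX_t|^2\dd x=2a\dot a^2\int_0^1(1-\sqrt z)^2\dd z=\frac1{54},\qquad
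\int|X_t-x|^2\dd x=2a^3\int_0^1(1-\sqrt z)^4\dd z=\frac{t^2}{60}.
\]
Thus $V(\pi)=1/108$. Replace every path by its chord on $[0,1/N]$. The new flow is admissible for $V_N(\pi)$, and the action has decreased by
\[
\frac1{108N}-\frac1{120N}=\frac{V(\pi)}{10N}.\qedhere
\]
\end{proof}

\section{Approximate pressures}\label{sec-pressure}

\subsection{Notation}

From now on $\D=\T^2$, the coupling $\pi$ is fixed, and $V:=V(\pi)$. Since $V$ is bounded, we may assume that $N$ is larger than any given absolute constant. Set
\[
\tau:=1/N,\qquad L:=\log N,\qquad K:=\exp\sqrt{L\log L},
\]
and let $h$ be the power of $2$ with $K\tau\le h<2K\tau$. The letter $C$ denotes absolute constants. We write
\[
a\lesssim b\ \text{ if } a\le Cb,\qquad a\lea b\ \text{ if } a\le L^Cb,
\]
and $a\asymp b$ if $a\lesssim b\lesssim a$. Any fixed power of $L$ is at most $\sqrt K$, and $K\le1/h$. Our goal is to prove $V-V_N\le K^Ch$.

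The \emph{layers} are the intervals $[0,h],[h,2h],[2h,4h],\dots,[1/4,1/2]$ and their images under $t\mapsto1-t$. There are $\lesssim L$ of them. We write $J'\sim J$ if two layers are equal or adjacent, and $r(t)$ for the length of the layer containing $t$, so that $r(t)\asymp h+\min(t,1-t)$. Let $\B$ be the family of intervals $[0,s]$ and $[1-s,1]$, with $s\in[h,1]$ a power of $2$. We also use the kernel
\[
k(x):=(h^2+\dist(x,0))^{-2},\qquad \|k\|_{L^1(\T^2)}\asymp L .
\]
Convolutions act on the space variable. Functions on $\T^2$ are identified with periodic functions, and paths are lifted to $\R^2$ when convenient. Double integrals are over $[0,1]\times\T^2$ unless otherwise indicated.

Fix a minimizer $Q$ of \eqref{bre} and rescale its time interval to $[-h,1+h]$. Its action is then $V/(1+2h)$. The energy $\EE_Q|\dot\omega(t)|^2$ is constant, since otherwise a reparametrization would lower the action. Let $\pi'$ be the law of $(\omega(0),\omega(1))$ under the rescaled flow, and define
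\[
R(t,x):=\EE_Q[\dot\omega(t)\otimes\dot\omega(t)\mid\omega(t)=x],\quad e:=\operatorname{tr}R,\quad p_t:=-\Delta^{-1}\dive\dive R(t,\cdot).
\]
Thus $\int e(t,x)\dd x\lesssim1$, and $p_t$ is a distribution with mean zero.

\subsection{Brenier's inequality}

The following statement is a form of the characterization of the pressure in \cite{Br93}.

\begin{lem}\label{dual}
Let $Q'$ be a flow on $[-h,1+h]$ with finite action and endpoint law $\pi$. Assume that its time marginals have densities $\rho\in H^1([-h,1+h];C^3(\T^2))$. Then
\[
\frac V{1+2h}\le\E(Q')-\int_{-h}^{1+h}\langle p_t,\rho_t\rangle\dd t .
\]
\end{lem}

\begin{proof}
Put $\xi_t:=\nabla\Delta^{-1}(\rho_t-1)$. For small $s>0$, let $\Phi_t$ be the time-one map of Moser's vector field
\[
\frac{s\,\xi_t}{1+(1-\theta)s(\rho_t-1)},\qquad\theta\in[0,1].
\]
It pushes the density $1+s(\rho_t-1)$ forward to $1$, and it is the identity at $t=-h$ and $t=1+h$. Moreover $\Phi=\id+s\xi+O(s^2)$ in $H^1_tC^1_x$. The image of $(1-s)Q+sQ'$ under $\omega\mapsto(\Phi_t(\omega(t)))_t$ is thus a competitor for $Q$. Differentiating its action at $s=0$ gives
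\[
0\le\E(Q')-\E(Q)+\EE_Q\int_{-h}^{1+h}\dot\omega\cdot\big(\partial_t\xi_t(\omega)+\nabla\xi_t(\omega)\dot\omega\big)\dd t .
\]
The term containing $\partial_t\xi_t$ vanishes, because $\partial_t\xi_t$ is a gradient and $Q$ is incompressible. The last term is the time integral of $\int R:\nabla\xi_t\dd x=-\langle p_t,\rho_t\rangle$.
\end{proof}

We shall replace $p$ by functions that satisfy this inequality approximately. Let $\beta(t)\ge0$ be constant on each layer, and let $q$ be a bounded Borel function on $[0,1]\times\T^2$, uniformly Lipschitz in $x$. With $\bar q(t):=\int q(t,x)\dd x$, set
\[
\Sc(\omega):=\int_0^1\Big(\frac{1+\beta(t)}2|\dot\omega|^2-q(t,\omega(t))+\bar q(t)\Big)\dd t .
\]
We call $(\beta,q)$ a \emph{$\kappa$-pressure} if $\EE_P\Sc\ge V-\kappa$ for every flow $P$ on $[0,1]$ with endpoint law $\pi$ or $\pi'$.

The \emph{deficit} $D(\omega)$ is $\Sc(\omega)$ minus the minimum of $\Sc$ over the paths in $\T^2$ with the same endpoints. Since $\Sc$ has compact sublevel sets, minimizing paths exist and can be selected measurably. For a $\kappa$-pressure and $P$ as above we deduce
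\begin{equation}\label{def}
0\le\EE_PD\le\EE_P\Sc-V+\kappa .
\end{equation}
The restriction of $Q$ to $[0,1]$ is incompressible, so in particular
\begin{equation}\label{defQ}
\EE_QD\le\kappa+C\int_0^1\beta\dd t .
\end{equation}

\subsection{Smoothing at a variable scale}

\begin{prop}\label{noise}
Let $\kappa\in[h,1]$. For each layer $J$, set $b_J:=K^{-1}\min(1,\kappa/|J|)$ and let $\delta_J\ge h^2$ be a $\sqrt{b_J}$-Lipschitz function on $\T^2$. For $t\in J$ define
\[
G(t,x):=\int_{\T^2}\frac{e(t,y)\dd y}{(\delta_J(x)+\dist(x,y))^2},\qquad
w(t,x):=\sum_{J'\sim J}\frac{\delta_{J'}(x)^2}{|J'|^2}.
\]
Then there is a $\kappa'$-pressure $(\beta,q)$ with $\kappa'\lea h+\kappa/K+\iint w$ such that, for $t\in J$,
\[
\beta\lesssim b_J,\qquad |q|\lesssim G+w,\qquad|\nabla^2q|\lesssim\frac G{\delta_J^2}+\frac{b_J}{|J|^2}.
\]
In particular $|\nabla q|\lesssim h^{-8}$.
\end{prop}

\begin{proof}
Let $\eta$ be a smooth even probability density supported in the unit disc, let $\eta_\delta:=\delta^{-2}\eta(\cdot/\delta)$, and let $Z$ have density $\eta$.

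\emph{Step 1: the scale.} We use a regularized distance, as in \cite[Chapter VI]{St}. For a positive $1$-Lipschitz function $\ell$, set
\[
\tilde\ell:=\sum_{\lambda\in2^\Z}\lambda\,1_{\{\ell\ge\lambda\}}*\eta_{\lambda/2}.
\]
Near a point $x$, the terms with $\lambda<2\ell(x)/3$ equal $\lambda$ and those with $\lambda>2\ell(x)$ vanish. Hence $\tilde\ell$ is smooth, $\tilde\ell\asymp\ell$, and $|\nabla\tilde\ell|^2+\tilde\ell|\nabla^2\tilde\ell|\lesssim1$. Applying this to $\delta_J/\sqrt{b_J}$ and multiplying by $\sqrt{b_J}$ gives a smooth function $\tilde\delta_J\asymp\delta_J$.

Choose smooth cutoffs $0\le\chi_J(t)\le1$, equal to $1$ on $J$, supported in the layers $J'\sim J$, with $|\chi_J'|\lesssim1/|J|$. On $[0,1]\times\T^2$ put
\[
\delta^2:=\sum_J\chi_J^2\tilde\delta_J^2,\qquad\tilde w:=\sum_J(\chi_J')^2\tilde\delta_J^2 .
\]
For $t\in J$ we have
\begin{equation}\label{delta}
\delta\gtrsim\delta_J,\quad|\nabla\delta|^2+\delta|\nabla^2\delta|\lesssim b_J,\quad|\partial_t\delta|^2\le\tilde w\lesssim w,\quad|\nabla^2\tilde w|\lesssim b_J/|J|^2 .
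\end{equation}
Extend $\delta$ affinely in time so that it vanishes at $t=-h$ and $t=1+h$. On the two added intervals, the second estimate in \eqref{delta} holds with $J$ the nearest layer. Define
\[
q(t,x):=(p_t*\eta_{\delta(t,x)})(x)-\tilde w(t,x),
\]
and take $\beta:=Cb_J\ge2|\nabla\delta|^2$ on $J$.

\emph{Step 2: the bounds on $q$.} For a constant $\delta>0$, the operator $R\mapsto p*\eta_\delta$ has multiplier $-\hat\eta(\delta m)\,m\otimes m/|m|^2$, $m\in\Z^2\setminus\{0\}$. Decompose it smoothly into pieces with $|m|\asymp2^n$, $n\ge0$. By Poisson summation, the derivatives of order $i\le2$ in $(x,\delta)$ of the kernel of the $n$-th piece are
\[
\lesssim2^{(2+i)n}(1+2^n\delta)^{-5}(1+2^n\dist(x,0))^{-5}.
\]
The sum over $n$ is $\lesssim(\delta+\dist(x,0))^{-2-i}$. The chain rule and \eqref{delta} now give the bounds on $q$ and $\nabla^2q$. Since $G\lesssim h^{-4}$ and $q$ is periodic, the bound on $\nabla q$ follows.

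\emph{Step 3: the noise almost preserves $\Leb$.} Let $\rho^0_t$ be the density of $x+\delta(t,x)Z$, with $x$ uniform and independent of $Z$. For fixed $Z$ this map of $x$ is a diffeomorphism, so
\[
\rho^0_t(y)=\EE\,\big(1+Z\cdot\nabla\delta(t,x)\big)^{-1},
\]
where $x=x(y,Z)$ is the preimage of $y$. We have $|x-y|\le2\delta(t,y)$, and \eqref{delta} gives $\nabla\delta(t,x)=\nabla\delta(t,y)+O(b_J)$. Since $\EE Z=0$, we obtain $|\rho^0_t-1|\lesssim b_J$. Also $|\nabla\rho^0_t|\lesssim h^{-2}$. The classical estimate
\[
\|\nabla^2\Delta^{-1}f\|_\infty\lesssim\|f\|_\infty\log(1/s)+s\|\nabla f\|_\infty\qquad(0<s\le1/2),
\]
used with $s=h^3$, yields
\begin{equation}\label{mean}
|\langle p_t,\rho^0_t\rangle|\lesssim Lb_J+h .
\end{equation}
As $\sum_Jb_J|J|\lesssim L\kappa/K$ and $\bar q(t)=\langle p_t,\rho^0_t\rangle-\int\tilde w\dd x$, we get
\begin{equation}\label{qbar}
\int_0^1|\bar q|\dd t\lea h+\kappa/K+\iint w.
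\end{equation}

\emph{Step 4: the inequality.} Let $P$ have finite action and endpoint law $\pi$ or $\pi'$. In the first case, extend its paths by constants to $[-h,1+h]$. In the second case, attach the two end pieces of $Q$, conditionally on $(\omega(0),\omega(1))$. Either way, the extension has endpoint law $\pi$, and on the added intervals it is incompressible with action $\lesssim h$.

Let $Q'$ be the law of $\omega(t)+\delta(t,\omega(t))Z$, with $Z$ independent of $\omega$. Its density $\rho_t$ equals $\rho^0_t$ on the added intervals. On $[0,1]$ it is the periodization of $\EE_P\,\eta_{\delta(t,\omega(t))}(\cdot-\omega(t))$. Lemma \ref{dual} therefore applies. Averaging over $Z$,
\[
\frac12\EE\big|\dot\omega+(\partial_t\delta+\dot\omega\cdot\nabla\delta)Z\big|^2\le\Big(\frac12+|\nabla\delta|^2\Big)|\dot\omega|^2+|\partial_t\delta|^2 ,
\]
and $\langle p_t,\rho_t\rangle=\EE_P(q+\tilde w)(t,\omega(t))$ on $[0,1]$. By \eqref{mean}, the added intervals contribute $\lesssim h+\iint w$ to the right-hand side in Lemma \ref{dual}. Hence
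\[
V\le\EE_P\Sc-\int_0^1\bar q\dd t+C\Big(h+\iint w\Big),
\]
and \eqref{qbar} concludes the proof.
\end{proof}

\section{Velocity estimates}\label{sec-velocity}

\subsection{Measuring a potential along paths}

We measure a potential by how much of it a path can collect in excess of its kinetic cost. For a Borel function $f\ge0$, an interval $I\subset[0,1]$ and a point $x$, set
\[
H(f;I,x):=\sup_{u\in H^1(I;\R^2)}\Big\{\int_If(t,x+u(t))\dd t-|u|_I^2\Big\},\qquad
|u|_I^2:=\int_I|\dot u|^2+\frac{\max_I|u|^2}{|I|}.
\]
This quantity is lower semicontinuous in $x$ and is at least $\int_If(t,x)\dd t$. It is convex and nondecreasing in $f$, and vanishes for $f=0$. It is also nondecreasing in $I$, as one sees by extending $u$ by constants. From $|u+y-x|_I^2\le2|u|_I^2+2|x-y|^2/|I|$ we get
\begin{equation}\label{shift}
H(f;I,y)\le\frac14H(4f;I,x)+\frac{|x-y|^2}{2|I|}.
\end{equation}
Define
\[
[f]:=\max_{B\in\B}\frac1{|B|}\int_{\T^2}H(f;B,x)\dd x,\qquad
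\|f\|:=\inf\{M\ge1:\ [\lambda f]\le(\lambda M)^3\ \ \forall\lambda\ge1\}.
\]
Although $\|\cdot\|$ is not a norm, it is monotone, $\|1\|=1$, and $\|\lambda f\|\le\lambda\|f\|$ for $\lambda\ge1$. Convexity and translation invariance give
\begin{equation}\label{rules}
\|f_1+\dots+f_n\|\le n\max_i\|f_i\|,\qquad\|f*k\|\lesssim L\|f\| .
\end{equation}

\begin{lem}\label{avg}
For $n\ge0$, let $f_n(t,x):=|I|^{-1}H(f;I,x)$, where $I$ is the dyadic interval of length $2^{-n}$ containing $t$. Then $\|f_n\|\lesssim\|f\|$.
\end{lem}

\begin{proof}
Since $\lambda f_n\le(\lambda f)_n$ for $\lambda\ge1$, it suffices to show $[f_n]\le[Cf]$. Let $B\in\B$.

If $|B|\le2^{-n}$, then $B$ lies in some $I\in\B$ of length $2^{-n}$, and \eqref{shift} gives $H(f_n;B,x)\le\frac{|B|}{|I|}H(4f;I,x)$.

Otherwise, fix $u\in H^1(B)$. For each dyadic $I\subset B$ of length $2^{-n}$, choose $t_I\in I$ and $u_I\in H^1(I)$. Split these intervals into two alternating classes. For one class, let $\bar u$ equal $u(t_I)+u_I$ on the intervals of the class, be affine between them, and be constant on the remaining end interval. Then $|\bar u|_B^2\le C_1(|u|_B^2+\sum|u_I|_I^2)$, where the sum is over the class and $C_1\ge1$ is absolute. Testing $H(2C_1f;B,x)$ with $\bar u$ gives
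\[
\sum\Big(\int_If(t,x+u(t_I)+u_I(t))\dd t-|u_I|_I^2\Big)\le\frac12H(2C_1f;B,x)+\frac12|u|_B^2 .
\]
Add the two classes and take the supremum over all $u_I$ and $t_I$. The left-hand side becomes at least $\int_Bf_n(t,x+u(t))\dd t$. Thus $H(f_n;B,x)\le H(2C_1f;B,x)$.
\end{proof}

\begin{lem}\label{atom}
Let $J$ be a layer, $\varrho\le1$ a power of $2$, and $M\ge1$. Let $f(t,x)=1_J(t)\sum_Sf_S(t)1_S(x)\ge0$, where $S$ runs over the dyadic squares of side $\varrho$ in $\T^2$. If
\[
\int_Jf_S\dd t\le\frac{M\varrho^2}{|J|}\ \text{ for all }S,\qquad\iint f\le M|J|,
\]
then $\|f\|\lesssim M$.
\end{lem}

\begin{proof}
Only the intervals $B\in\B$ containing $J$ matter. During $J$, a path $x+u$ has length at most $|u|_B|J|^{1/2}$, so it meets $\lesssim1+|u|_B|J|^{1/2}/\varrho$ squares. Therefore
\[
\int_Bf(t,x+u)\dd t\lesssim M\big(\varrho^2/|J|+|u|_B\,\varrho\,|J|^{-1/2}\big).
\]
The integral can exceed $|u|_B^2$ only if $|u|_B\lesssim M\varrho|J|^{-1/2}$. In that case the path stays within distance $CM\varrho(|B|/|J|)^{1/2}$ of $x$. Hence $H(f;B,x)$ is at most the sum of $\int_Jf_S$ over the squares within this distance of $x$, and
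\[
\int H(f;B,x)\dd x\lesssim M^2\frac{|B|}{|J|}\sum_S\varrho^2\int_Jf_S\dd t\le M^3|B| .
\]
The same argument applies to $\lambda f$, with $\lambda M$ in place of $M$.
\end{proof}

\subsection{Paths with a small deficit}

Given $q$, define
\[
q^\sharp(t,x):=1+\sum_{I\ni t}\frac{H(L^2|q|;I,x)}{|I|},
\]
where the sum is over the dyadic intervals with $h^{10}\le|I|\le1$. It has $\lesssim L$ terms, so Lemma \ref{avg} gives $\|q^\sharp\|\lea\big\||q|\big\|$.

\begin{prop}\label{path}
If $\beta\le L^{-2}$ and $|\nabla q|\le h^{-9}$, then every $\omega\in H^1$ satisfies
\[
\int_0^1\big(|\dot\omega(t)|^2-L^2q^\sharp(t,\omega(t))\big)_+\dd t\lea D(\omega)+h .
\]
\end{prop}

\begin{proof}
For a dyadic interval $I$, let $v_I$ and $m_I^2$ be the averages of $\dot\omega$ and $|\dot\omega|^2$ on $I$. Let $D_I$ be the positive part of the decrease of $\Sc$ when the lifted path is replaced by its chord on $I$. Replacements on disjoint intervals can be made simultaneously, so $\sum D_I\le D(\omega)$ in each generation.

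Fix $t$. For $I\ni t$ write $H_I:=H(L^2|q|;I,\omega(t))$, so that every path $\gamma$ satisfies
\begin{equation}\label{pot}
\int_I|q(s,\gamma(s))|\dd s\le H_I+L^{-2}|\gamma-\omega(t)|_I^2 .
\end{equation}
Both $\omega$ and its chord have $|\gamma-\omega(t)|_I^2\le2|I|m_I^2$. Comparing their actions and using $\beta\le L^{-2}$, we obtain
\[
\frac1{|I|}\int_I|\dot\omega-v_I|^2\le\frac{9m_I^2}{L^2}+\frac{2D_I+4H_I}{|I|}.
\]
Since $|v_I|\le m_I$, either half $I'$ of $I$ satisfies
\begin{equation}\label{rec}
m_{I'}\le\Big(1+\frac5L\Big)m_I+C\Big(\frac{D_I+H_I}{|I|}\Big)^{1/2}.
\end{equation}
For $I=[0,1]$, compare $\omega$ with a shortest geodesic of $\T^2$ between its endpoints. Lifted from $\omega(0)$, this geodesic has $|\gamma-\omega(t)|_I^2\le1+(1+m_I)^2$. Then \eqref{pot} gives $m_{[0,1]}^2\lesssim1+D(\omega)+H_{[0,1]}$.

Iterate \eqref{rec} down to the interval $I_t\ni t$ of length $h^{10}$. There are $\lesssim L$ steps, so the product of the factors $1+5/L$ is bounded, and the Cauchy--Schwarz inequality gives
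\begin{equation}\label{fine}
m_{I_t}^2\lesssim L\Big(q^\sharp(t,\omega(t))+D(\omega)+\sum_{I\ni t}\frac{D_I}{|I|}\Big).
\end{equation}
The integral in $t$ of the last sum is $\lesssim LD(\omega)$.

Finally, $\beta$ is constant on each dyadic interval $I$ of length $h^{10}$. With $y:=\|\dot\omega-v_I\|_{L^2(I)}$, comparison with the chord gives $\frac12y^2\le D_I+h^{-9}|I|^{3/2}y$. Hence $y^2\lesssim D_I+h^2|I|$. We conclude by combining this with \eqref{fine} and $|\dot\omega(t)|^2\le2m_{I_t}^2+2|\dot\omega(t)-v_{I_t}|^2$.
\end{proof}

\subsection{The iteration}

We now split the energy density into a part controlled by $\|\cdot\|$ and a remainder of small mass. Only the remainder requires smoothing. Smoothing it costs less than its mass, and Proposition \ref{path} turns this cost into the mass of the next remainder.

\begin{prop}\label{iter}
For $\kappa=h$, there are functions $\delta^0_J$ as in Proposition \ref{noise} whose associated $G^0$ and $w^0$ satisfy
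\[
\|G^0+w^0\|\le K^C,\qquad\iint w^0\le h .
\]
\end{prop}

\begin{proof}
Suppose that, for some $\kappa\in[h,1]$,
\begin{equation}\label{ind}
e\le f+g,\qquad f\ge0,\qquad0\le g\le e,\qquad\iint g\le\sqrt K\,\kappa .
\end{equation}
This holds with $\kappa=1$, $f=0$ and $g=e$. With $b_J$ as in Proposition \ref{noise},
\begin{equation}\label{gJ}
\iint_{J\times\T^2}g\le\sqrt K\min(\kappa,|J|)\le K^2b_J|J| .
\end{equation}

\emph{Choice of the scale.} Fix a layer $J$. For a dyadic square $S$ of side $\varrho_S\in[|J|,1]$, let $3S$ be the union of $S$ and its neighbours. Call $S$ \emph{heavy} if
\[
\iint_{J\times3S}g\ge K^2b_J\varrho_S^4/|J| .
\]
By \eqref{gJ}, the heavy squares of any given side satisfy $\sum\varrho_S^4\le9|J|^2$. Set
\[
\ell_J(x):=\max\Big(|J|,\ \max_{S\text{ heavy}}\big(\varrho_S-\dist(x,S)\big)\Big),\qquad\delta_J:=\sqrt{b_J}\,\ell_J .
\]
Then $\delta_J$ is $\sqrt{b_J}$-Lipschitz and $\delta_J\ge h^2$. Moreover $\ell_J^2\le|J|^2+\sum_{S\text{ heavy}}\varrho_S^21_{3S}$, so
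\begin{equation}\label{wint}
\iint w\lea\sum_Jb_J|J|\lea\kappa/K .
\end{equation}
Apply Lemma \ref{atom}, with $M\lesssim1$, for each side length and each pair $J'\sim J$. Together with \eqref{rules}, this gives $\|w\|\lea1$.

\emph{Estimate of $G$.} We claim that for $t\in J$,
\begin{equation}\label{Gsplit}
G(t,x)\lesssim(f*k)(t,x)+\frac1{b_J}\int_{\T^2}g(t,y)\dd y+\sum_{S\text{ not heavy}}\frac{1_S(x)}{b_J\varrho_S^2}\int_{3S}g(t,y)\dd y .
\end{equation}
The kernel in $G$ is at most $k(x-y)$, which accounts for $f$. If $\dist(x,y)\ge\sqrt{b_J}$ or $2\ell_J(x)>1$, the kernel is at most $4/b_J$. Otherwise, let $\varrho\le1$ be the least power of $2$ with $\varrho\ge2\ell_J(x)$ and $\sqrt{b_J}\varrho\ge\dist(x,y)$. The square $S\ni x$ of side $\varrho$ is not heavy, since $\ell_J(x)<\varrho$. Also $y\in3S$, and the kernel is at most $16/(b_J\varrho^2)$. This proves the claim.

By \eqref{gJ} and the definition of heavy squares, the terms of the last sum with a given side satisfy Lemma \ref{atom} with $M\lesssim K^2$. So does the second term, with $\varrho=1$. Hence
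\begin{equation}\label{Gnorm}
\|G+w\|\lea\|f\|+K^2 .
\end{equation}

\emph{The next decomposition.} Let $(\beta,q)$ be given by Proposition \ref{noise}. By \eqref{defQ} and \eqref{wint}, $\EE_QD\lea h+\kappa/K$. Put $f':=L^2q^\sharp$ and $g':=(e-f')_+$. Jensen's inequality and Proposition \ref{path} give
\[
\iint g'\le\EE_Q\int_0^1\big(|\dot\omega|^2-f'(t,\omega(t))\big)_+\dd t\lea h+\kappa/K .
\]
Thus \eqref{ind} holds for $f'$, $g'$ and $\max(h,\kappa/K)$, and \eqref{Gnorm} gives $\|f'\|\le L^C(\|f\|+K^2)$. None of the constants depends on the step.

After $n\le1+L/\log K$ steps we reach $\kappa=h$. Since $L^{L/\log K}=K$, we then have $\|f\|\le L^{Cn}K^2\le K^C$. Applying \eqref{wint} and \eqref{Gnorm} once more finishes the proof.
\end{proof}

\section{Convergence as the time step vanishes}\label{sec-conv}

\subsection{A weight}

Let $F:=1+G^0+w^0$. In this subsection, $s$ and $s'$ are powers of $2$ in $[h,1]$.

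\begin{lem}\label{weight}
There are functions $A_s$ on $\T^2$ such that $A_s\ge H(L^3F;B,\cdot)$ for every $B\in\B$ of length $s$, the function $\sqrt{A_s}$ is $\sqrt{2/s}$-Lipschitz, and
\[
A_s\le A_{2s}\le2A_s\ \ (s<1),\qquad A_s*k\lesssim LA_s,\qquad\int A_s\dd x\le K^Cs .
\]
\end{lem}

\begin{proof}
Set
\[
\alpha_s(x):=\max_{B\in\B,\,|B|=s}\ \sup_y\Big(H(L^3F;B,y)^{1/2}-|x-y|/\sqrt s\Big).
\]
This function is $s^{-1/2}$-Lipschitz and nondecreasing in $s$. By \eqref{shift} and Proposition \ref{iter}, $\int\alpha_s^2\le K^Cs$. The functions $\tilde A_s:=\max_{s'\ge s}(s/s')\alpha_{s'}^2$ have $s^{-1/2}$-Lipschitz square roots, and satisfy all the requirements except the one involving $k$. To obtain it we use Rubio de Francia's series \cite{RdF},
\[
A_s:=\sum_{m\ge0}2^{-m}\,\tilde A_s*(k/\|k\|_{L^1})^{*m}.
\]
Then $A_s*k\le2\|k\|_{L^1}A_s$, and the Lipschitz bound follows from Minkowski's inequality.
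\end{proof}

Write $A(t,x):=A_{r(t)}(x)$. Since $F\ge1$, we have $A\ge r$. Apply Proposition \ref{noise} with
\[
\kappa=h,\qquad b_J=\frac h{K|J|},\qquad\delta_J:=\max\Big(\delta^0_J,\ \sqrt{hA_{|J|}/2K}\Big).
\]
Then $G\le G^0$ and $w\lesssim w^0+hA/(Kr^2)$. In particular $\iint w\le K^Ch$, and we obtain a $K^Ch$-pressure $(\beta,q)$ with $\int_0^1\beta\le h$. We record two of its properties.

First,
\begin{equation}\label{HA}
H(4L^2|q|;B,x)\le A_{|B|}(x)\qquad\text{for all }B\in\B .
\end{equation}
Indeed $4L^2|q|\le\frac12L^3F+\frac12w^1$, where $w^1:=L^3hA/(Kr^2)$. For $t\in B$, Lemma \ref{weight} gives $A(t,x+u(t))\le2A_{|B|}(x)+4|u|_B^2$. Since $\int_0^1hr^{-2}\dd t\lesssim1$ and $L^3/K$ is small, $H(w^1;B,x)\le A_{|B|}(x)$. Convexity then gives \eqref{HA}.

Secondly, with $Y:=G/A+1/r$,
\begin{equation}\label{Y}
|\nabla^2q|\lesssim\frac KhY,\qquad\sup_x\int_0^1Y(t,x)\dd t\lesssim L .
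\end{equation}
The last bound holds because each layer $J$ lies in some $B\in\B$ with $|B|\le2|J|$, so that $\int_JG(t,x)\dd t\le2A_{|J|}(x)$.

\subsection{Averaging in time}

In what follows, $\sigma$ is a power of $2$ in $[h,1/2]$. For a function $f\ge0$ we write
\[
\langle f\rangle_\sigma(t,x):=\frac1\sigma\int_{[t-3\sigma,t+3\sigma]\cap[0,1]}f(t',x)\dd t'.
\]
By \eqref{Y}, $\langle Y\rangle_\sigma\lesssim L/\sigma$ everywhere.

\begin{lem}\label{time}
For each $\sigma$ there is a $K^C\sigma$-pressure $(0,q_\sigma)$ such that
\[
|\nabla q_\sigma|\le h^{-9},\qquad|\nabla^2q_\sigma|\lesssim\frac Kh\langle Y\rangle_\sigma,\qquad q_\sigma^\sharp\lesssim\frac{LA}{\min(\sigma,r)} .
\]
\end{lem}

\begin{proof}
Let $\psi(t):=\int_0^t(1+\beta)^{-1}$ and $c:=(1-\sigma)\psi(1)$. For $a\in[0,\sigma]$ set
\[
\varphi_a(t):=\psi^{-1}(\psi(1)a+ct),\qquad q_\sigma(t,x):=\frac c\sigma\int_0^\sigma q(\varphi_a(t),x)\,\varphi_a'(t)\dd a .
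\]
We have $\varphi_a'=c(1+\beta\circ\varphi_a)\in[1/4,2]$, $\partial_a\varphi_a\ge1/2$ and $|\varphi_a(t)-t|\le3\sigma$. This gives the bounds on the derivatives of $q_\sigma$.

Let $P$ have endpoint law $\pi$ or $\pi'$. Run each path as $\omega\circ\varphi_a^{-1}$ on $\varphi_a([0,1])$, and keep it at rest before and after. The kinetic part of $\Sc$ becomes $\frac1{2c}\int_0^1|\dot\omega|^2$. During the rest periods the position is uniform, so $q-\bar q$ has zero expectation there. Use that $(\beta,q)$ is a $K^Ch$-pressure, multiply by $c$, and average over $a$. Since $1-c\le2\sigma$, this shows that $(0,q_\sigma)$ is a $(K^Ch+2\sigma V)$-pressure.

It remains to estimate $q_\sigma^\sharp$. Let $I\ni t$. Choose $B\in\B$ of length $s\asymp r(t)+|I|+\sigma$ that contains all the intervals $\varphi_a(I)$. Note that $A_s\lesssim(s/r(t))A(t,\cdot)$.

Given $u\in H^1(I)$, the path $\bar u:=u\circ\varphi_a^{-1}$, extended by constants to $B$, satisfies $|\bar u|_B^2\le4|u|_I^2$. So \eqref{HA} gives $H(L^2|q_\sigma|;I,x)\le A_s(x)$. For any absolute $c_0>0$ this yields
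\begin{equation}\label{HI}
\frac{H(L^2|q_\sigma|;I,x)}{|I|}\lesssim\frac{A(t,x)}{\min(\sigma,r(t))}
\end{equation}
when $|I|\ge c_0\sigma$. When $|I|<c_0\sigma$, we test \eqref{HA} with constant paths instead. For $t'\in I$ and $z\in\R^2$ this gives
\[
L^2|q_\sigma(t',x+z)|\lesssim\frac{A_s(x+z)}\sigma\lesssim\frac{A_s(x)}\sigma+\frac{|z|^2}{\sigma^2}.
\]
If $c_0$ is small, the integral over $I$ of the last term, with $z=u(t')$, is absorbed by $|u|_I^2$. Then $H(L^2|q_\sigma|;I,x)\lesssim|I|A_s(x)/\sigma$, and \eqref{HI} holds again. Summing over $I$ completes the proof.
\end{proof}

\subsection{A fourth moment estimate}

Fix $M_0=K^C$ such that $\int A_s\le M_0s$ for all $s$ and each $(0,q_\sigma)$ is an $M_0\sigma$-pressure. Let $\Sc_\sigma$ and $D_\sigma$ be the corresponding action and deficit. Let $Q_N$ be a minimizer for $V_N(\pi)$.

We treat the flows $P=Q$ (restricted to $[0,1]$) and $P=Q_N$ together. Put $\hat\omega(t):=\omega(t)$ in the first case and $\hat\omega(t):=\omega(\lfloor Nt\rfloor/N)$ in the second, so that $\hat\omega(t)$ is always uniformly distributed. Define
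\[
U:=\frac{|\dot\omega(t)|^2}{A(t,\hat\omega(t))},\qquad\mathrm d\mu_P:=A(t,\hat\omega(t))\dd t\dd P,\qquad
M_P:=M_0+\max_\sigma\frac{\EE_PD_\sigma}\sigma .
\]
Both numbers $M_P$ are finite, and $M_Q\le2M_0$ by \eqref{defQ}.

\begin{lem}\label{four}
For both flows and every $\sigma$,
\begin{equation}\label{U}
\int_{\{r\le8\sigma\}}U\dd\mu_P\lea M_P\sigma,\qquad\int U\min(U,1/h)\dd\mu_P\lea M_P .
\end{equation}
Moreover,
\begin{equation}\label{Y2}
\iint_{\{r>8\sigma\}}A\,\langle Y\rangle_\sigma^2\lea M_0 .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{weight}, $A(t,\omega(t))\le2A(t,\hat\omega(t))+4\tau^2|\dot\omega(t)|^2/r(t)$. Insert this and Lemma \ref{time} into Proposition \ref{path}. The extra multiple of $|\dot\omega|^2$ has coefficient $\lesssim L^3\tau^2/h^2\le L^3/K^2$, so it can be absorbed. We obtain
\begin{equation}\label{tail}
\int\Big(U-\frac{L^4}{\min(\sigma,r)}\Big)_+\dd\mu_P\lea M_P\sigma .
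\end{equation}
Each layer $J$ has $\mu_P$-mass at most $M_0|J|^2$, and the first estimate in \eqref{U} follows.

For the second, the set $\{U\le2L^4/r\}$ contributes at most $4L^8\int r^{-2}\dd\mu_P\lea M_0$. At any other point, take the least $\sigma\in[h,r]$ with $U\ge2L^4/\sigma$. Then
\[
U\min(U,1/h)\le\frac{8L^4}\sigma\Big(U-\frac{L^4}\sigma\Big),
\]
and it suffices to sum \eqref{tail}, divided by $\sigma$, over the $\lesssim L$ values of $\sigma$.

To prove \eqref{Y2}, write $e=e_1+e_2$, where $e_1$ and $e_2$ are the contributions of $\{U\le1/h\}$ and $\{U>1/h\}$ under $Q$. Jensen's inequality and \eqref{U} give
\[
\iint e_1^2/A\lea M_0,\qquad\iint e_2\lea M_0h .
\]
Since $G\le e*k$, we have $Y\le Y_1+Y_2$ with
\[
Y_1:=\frac{e_1*k}A+\frac1r,\qquad Y_2:=\min\Big(Y,\frac{e_2*k}A\Big).
\]
From $(e_1*k)^2\le(A*k)\,((e_1^2/A)*k)$ and Lemma \ref{weight} we get $\iint AY_1^2\lea M_0$. Clearly $\iint AY_2\lea M_0h$. As $Y_2\le Y$,
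\[
\langle Y\rangle_\sigma^2\lesssim\langle Y_1^2\rangle_\sigma+\frac L\sigma\langle Y_2\rangle_\sigma .
\]
If $r(t)>8\sigma$ and $|t'-t|\le3\sigma$, then $t$ and $t'$ lie in equal or adjacent layers, so $A(t,\cdot)\asymp A(t',\cdot)$. Multiplying by $A$, integrating, and using $h\le\sigma$ gives \eqref{Y2}.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
Write $M:=M_{Q_N}$ and $\mu:=\mu_{Q_N}$. For $t=(j+\theta)\tau$ with $\theta\in[0,1)$, incompressibility at the grid times gives
\[
\bar q_\sigma(t)=\EE_{Q_N}\big[(1-\theta)\,q_\sigma(t,\omega(j\tau))+\theta\,q_\sigma(t,\omega((j+1)\tau))\big].
\]
Let $Y^*_\sigma(t,\omega)$ be the maximum of $\langle Y\rangle_\sigma(t,\cdot)$ on the segment travelled during this step. By Taylor's formula, Lemma \ref{time} and $K\tau\le h$,
\begin{equation}\label{err}
|\EE_{Q_N}\Sc_\sigma-V_N|\lesssim\frac{K\tau^2}h\int UY^*_\sigma\dd\mu\le\frac hK\int UY^*_\sigma\dd\mu .
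\end{equation}

We claim that the last integral is $\lea M$. On $\{r\le8\sigma\}\cup\{U>1/h\}$ we use $Y^*_\sigma\lesssim L/\sigma$. By \eqref{U}, the integral of $U$ over this set is $\lea M\sigma$, as required.

On the complement, the squared length of the segment is
\[
\tau^2|\dot\omega(t)|^2\le hA(t,\hat\omega(t))/K^2\lesssim\delta_J(\hat\omega(t))^2/K
\]
for every layer $J$ that meets $[t-3\sigma,t+3\sigma]$. By the Lipschitz bounds, $A_{|J|}$ and all the functions $\delta_J+\dist(\cdot,y)$ vary by at most a constant factor along the segment. Hence $Y^*_\sigma\lesssim\langle Y\rangle_\sigma(t,\hat\omega(t))$. The Cauchy--Schwarz inequality, \eqref{U} and \eqref{Y2} bound this part of the integral by $L^C(MM_0)^{1/2}\le L^CM$. This proves the claim.

Now \eqref{def} and \eqref{err} give, for every $\sigma$,
\begin{equation}\label{final}
0\le\EE_{Q_N}D_\sigma\le V_N-V+M_0\sigma+\frac{L^C}KMh .
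\end{equation}
Since $V_N\le V$ and $h\le\sigma$, this implies $M\le2M_0+M/\sqrt K$, so $M\le4M_0$. Taking $\sigma=h$ in \eqref{final}, we conclude that
\[
V-V_N\le2M_0h\le K^C/N .\qedhere
\]
\end{proof}

\begin{rem}
The restriction on the dimension comes from \eqref{Gsplit}. Smoothing at scale $\delta$ has a cost proportional to $\delta^2$, while the kernel of the pressure has size $\delta^{-d}$, and for $d\ge3$ these no longer compensate. We do not know whether (ii) holds for $d\ge3$, nor whether the factor $N^{o(1)}$ can be removed for $d\le2$.
\end{rem}

\end{document}
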